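\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,framed,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\nats}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\llt}{\lambda_{<}}
\newcommand{\leqq}{\lambda_{=}}
\newcommand{\lgt}{\lambda_{>}}
\newcommand{\tA}{\mathtt{A}}
\newcommand{\tB}{\mathtt{B}}

\title{Correlated Equilibria from Minimax and\\
a Combinatorial Characterization of Nash's Theorem in Infinite Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

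\begin{document}
\maketitle

\begin{abstract}
Which payoffs guarantee that an infinite game has approximate equilibria?
For win--lose zero-sum games, Hanneke, Livni, and Moran (2021) and Holzman (2023) traced every failure of the Minimax Theorem to a single game, ``\emph{Guess the Larger Number}''.
For general games, correlated equilibria were known to exist when the payoffs are continuous, or when every player's actions form an online learnable class.

We answer the question for any finite number of players and arbitrary bounded payoffs, in terms of each player's own payoff matrix.
The answer is a trichotomy.
If the matrix contains Guess the Larger Number, then even coarse correlated equilibria can fail to exist.
If it does not, then approximate correlated equilibria always exist, with no assumption of learnability or bounded dimension.
Approximate Nash equilibria are guaranteed exactly when the matrix also avoids a second game, ``\emph{Guess My Number}''.

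The existence of correlated equilibria comes from a general principle: they exist whenever all players but one satisfy a shift-invariant form of the Minimax Theorem.
The same principle shows that every compact metric game whose payoffs are bounded, measurable, and upper semicontinuous in the player's \emph{own} action has approximate correlated equilibria.
No continuity in the opponents' actions is needed.
\end{abstract}

\section{Introduction}

Every finite game has a Nash equilibrium \citep{nash}, and hence a correlated equilibrium \citep{aumann}.
An infinite game may have neither, even approximately.
In \emph{Guess the Larger Number}, two players name natural numbers and the higher number wins.
Whatever the distribution of play, someone loses half of the time or more, and could win almost surely by naming a huge number.

\citet*{hlm} discovered that this example accounts for all failures of the Minimax Theorem in $0/1$ games of finite VC dimension: every subgame has a value if and only if no subgame is Guess the Larger Number.
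They used this to build online learners with simple predictors.
\citet{holzman} then removed the VC assumption.
These theorems concern two players with opposite interests, which leaves the following question.

\begin{framed}
\begin{center}
What must the players' payoffs satisfy for a general game to have\\
approximate correlated equilibria, or approximate Nash equilibria?
\end{center}
\end{framed}

\paragraph{Equilibria in Infinite Games.}
Two kinds of sufficient conditions are known.
The first is topological.
Continuous games on compact spaces have Nash and correlated equilibria \citep{glicksberg52,hs}, and continuity can be weakened in ways that still restrict how a payoff responds to the opponents' actions \citep[e.g.,][]{reny}.
The second comes from online learning.
If every player's actions form a class of finite Littlestone dimension, or of finite sequential fat-shattering dimension, then approximate coarse correlated equilibria exist \citep{dg} and can be found with best-response oracles \citep{assos}.
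Under the same assumption, the swap regret algorithms of \citet{ddfg} and \citet{pr} give approximate correlated equilibria.
To our knowledge this is the best previous combinatorial condition.

Online learnability is much stronger than what the Minimax Theorem needs.
It fails as soon as there are triangular submatrices of every finite size, whereas minimax only requires that there be no infinite one.
No-regret algorithms do not reach the games in between.

A different approach is to enlarge the notion of a mixed strategy, so that even Guess the Larger Number has an equilibrium \citep{hs,kps}.
Here we keep ordinary probability distributions.

\subsection{Our Contribution}

We describe the results informally; Section~\ref{sec:results} has the definitions and exact statements.
The \emph{matrix} of a player has her actions as rows, the profiles of her opponents as columns, and her payoffs as entries.

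\subsubsection*{Main Result I: Minimax Implies Correlated Equilibrium}

Subtracting a function of the opponents' actions from a player's payoff does not change her incentives.
We say that a matrix has the \emph{shifted minimax property} if the Minimax Theorem holds for it after every such shift.

\begin{framed}
\begin{center}{\bf Main Result I (Theorems~\ref{thm:transfer} and~\ref{thm:ce})}\end{center}
\noindent
If all players but at most one have the shifted minimax property, then for every $\eps>0$ there is a finitely supported $\eps$-correlated equilibrium.
In particular, this holds whenever at most one player's matrix contains Guess the Larger Number.
\end{framed}

The condition is the weakest possible condition on a single matrix: if it fails, some opponent rules out even coarse correlated equilibria.
The result covers classes of infinite VC dimension, and it allows one completely arbitrary player.

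\subsubsection*{Main Result II: Correlated Equilibria without Continuity in the Opponents' Actions}

A zero-sum game has a value as soon as one player has a compact action space and an upper semicontinuous payoff \citep{glicksberg50,fan}.
Some such assumption is needed \citep{sw}.
Our first result extends this classical theorem to general games.

\begin{framed}
\begin{center}{\bf Main Result II (Theorem~\ref{thm:compact})}\end{center}
\noindent
A game with bounded measurable payoffs has $\eps$-correlated equilibria for every $\eps>0$, provided that all players but at most one have a compact metric action space and a payoff that is upper semicontinuous in their own action.
\end{framed}

This applies, for example, to infinite-horizon games with finitely many actions and signals per round and arbitrary private monitoring, in which each player wants to avoid her own set of bad states forever.
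One of the players may instead have any bounded Borel objective.

\subsubsection*{Main Result III: When Does Nash's Theorem Hold?}

In \emph{Guess My Number}, a player wins if she names the same natural number as her opponent.
Her matrix is the infinite identity matrix.
\citet{hlm} mention this game only to show that the value need not be attained.
For Nash equilibria it turns out to be a real obstruction, and the only new one.

\begin{framed}
\begin{center}{\bf Main Result III (Theorem~\ref{thm:nash})}\end{center}
\noindent
A matrix guarantees approximate Nash equilibria in all games modeled on it if and only if it contains neither Guess the Larger Number nor Guess My Number.
\end{framed}

Together with Main Result I, this sorts all bounded matrices into three types.
The table shows which approximate equilibria each type guarantees.

\begin{center}
\begin{tabular}{lccc}
\toprule
The matrix contains & Coarse correlated & Correlated & Nash\\
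\midrule
Guess the Larger Number & no & no & no\\
Guess My Number only & yes & yes & no\\
neither & yes & yes & yes\\
\bottomrule
\end{tabular}
\end{center}

It was known from Bayesian games that approximate Nash equilibria can fail to exist for separately continuous payoffs \citep{st}.
The point here is to identify exactly which matrices allow a failure.

\subsubsection*{Main Result IV: Excluding the Larger Number Game as a Subgame Is Not Enough}

In a zero-sum game, one player wants the larger number exactly when the other does.
So the theorem of \citet{hlm} suggests a bolder generalization than Main Result I, in which one only forbids subgames where \emph{both} players want the larger number.
This generalization is false.

\begin{framed}
\begin{center}{\bf Main Result IV (Theorem~\ref{thm:joint})}\end{center}
\noindent
There is a two-player game with finitely many payoff values that has no subgame in which both players want the larger number, and yet has no $\eps$-correlated equilibrium for $\eps<1/14$.
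\end{framed}

Thus our characterizations are about the matrices of individual players.
We do not give a list of forbidden subgames for the game as a whole.

\section{Formal Definitions and Main Results}\label{sec:results}

\subsection{Definitions and Notation}

Let $\nats=\{0,1,2,\ldots\}$.
For a nonempty set $S$, let $\Delta(S)$ be the set of \emph{finitely supported} probability distributions on $S$.
Payoffs are extended to distributions by taking expectations.

\paragraph{Games and Equilibria.}
A \emph{game} has players $1,\ldots,k$, nonempty action sets $A_i$, and payoffs $u_i:\prod_j A_j\to[0,1]$, which the players maximize.
Write $A_{-i}=\prod_{j\neq i}A_j$.
A distribution $\mu\in\Delta(\prod_j A_j)$ is an \emph{$\eps$-correlated equilibrium} if
\begin{equation}\label{eq:ce}
\E_{a\sim\mu}\bigl[u_i(\sigma(a_i),a_{-i})-u_i(a)\bigr]\leq\eps
\qquad\text{for all $i$ and all $\sigma:A_i\to A_i$.}
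\end{equation}
It is an \emph{$\eps$-coarse correlated equilibrium} if \eqref{eq:ce} holds for all constant maps $\sigma$, and an \emph{$\eps$-Nash equilibrium} if in addition $\mu$ is a product distribution.
A game \emph{has approximate} equilibria of a given kind if it has an $\eps$-equilibrium of that kind for every $\eps>0$.
All of our counterexamples have countable action sets, and they remain counterexamples if distributions of infinite support are allowed.

\paragraph{Matrices.}
A \emph{matrix} is a function $u:A\times B\to[0,1]$ on nonempty sets, viewed as the payoff of the row player.
The matrix of player $i$ is $u_i:A_i\times A_{-i}\to[0,1]$.
Player $i$ is \emph{modeled on} $u$ if $A_i\subseteq A$ and
\[
u_i(a)=u\bigl(a_i,h_i(a_{-i})\bigr)\qquad\text{for some map }h_i:A_{-i}\to B.
\]
That is, she picks a row of $u$, and her opponents' actions determine the column.

A matrix $u$ has the \emph{shifted minimax property} if, for every bounded $g:B\to\mathbb{R}$,
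\begin{equation}\label{eq:shift}
\sup_{x\in\Delta(A)}\ \inf_{b\in B}\ \bigl[u(x,b)-g(b)\bigr]
=\inf_{y\in\Delta(B)}\ \sup_{a\in A}\ \bigl[u(a,y)-g(y)\bigr].
\end{equation}
The case $g=0$ is the Minimax Theorem for $u$.
The inequality $\leq$ always holds.
Equality holds whenever $A$ or $B$ is finite, since the other set can then be replaced by a finite net and von Neumann's theorem applies.
We refer to this fact as \emph{finite minimax}.

\paragraph{Patterns.}
A matrix $u$ \emph{contains the pattern} $(\llt,\leqq,\lgt)$ if there are sequences $(a_n)$ in $A$ and $(b_n)$ in $B$ with
\[
\llt=\lim_{n}\lim_{m}u(a_n,b_m),\qquad
\leqq=\lim_n u(a_n,b_n),\qquad
\lgt=\lim_{m}\lim_{n}u(a_n,b_m).
\]
These are the row player's payoffs when her number is smaller than, equal to, and larger than her opponent's.
By a diagonal argument, any two sequences have a common subsequence along which all these limits exist.
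We call the pattern
\begin{itemize}
\item a \emph{larger-number pattern} if $\lgt>\llt$, and
\item a \emph{my-number pattern} if $\leqq>\llt\geq\lgt$.
\end{itemize}
A $0/1$ matrix contains a larger-number pattern if and only if it has the infinite submatrix $\ind[n>m]$.
It contains a my-number pattern if and only if it has the infinite submatrix $\ind[n=m]$ (see Lemma~\ref{lem:submatrix}).
If a player is modeled on $u$, every pattern in her matrix is a pattern in $u$.

\subsection{Summary of Main Results for Correlated Equilibria}

\begin{theorem}\label{thm:transfer}
If the matrices of all players but at most one have the shifted minimax property, then the game has approximate correlated equilibria.
Conversely, if $u:A\times B\to[0,1]$ lacks this property, then for some $v:A\times B\to[0,1]$ the two-player game with payoffs $u$ and $v$ does not have approximate coarse correlated equilibria.
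\end{theorem}

\begin{theorem}\label{thm:compact}
Let $A_1,\ldots,A_{k-1}$ be compact metric spaces with their Borel $\sigma$-algebras, let $A_k$ be a measurable space, and let the payoffs be measurable for the product $\sigma$-algebra.
Suppose that $u_i(\cdot,a_{-i})$ is upper semicontinuous for every $i<k$ and every $a_{-i}$.
Then for every $\eps>0$ there is a finite mixture $\mu$ of product probability measures that satisfies \eqref{eq:ce} for all measurable $\sigma$.
\end{theorem}

\begin{theorem}\label{thm:ce}
Every game in which at most one player's matrix contains a larger-number pattern has approximate correlated equilibria.
Moreover, the following are equivalent for a matrix $u$.
\begin{enumerate}
\item[(i)] $u$ contains no larger-number pattern.
\item[(ii)] Every submatrix of $u$ satisfies the Minimax Theorem.
\item[(iii)] Every game in which all players but at most one are modeled on $u$ has approximate correlated equilibria.
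\item[(iv)] Every two-player game in which both players are modeled on $u$ has approximate coarse correlated equilibria.
\end{enumerate}
\end{theorem}

The equivalence of (i) and (ii) is not new.
For $0/1$ matrices it is the theorem of \citet{hlm} and \citet{holzman}, and real-valued forms appear in the literature on double limits \citep{young,simons,kindler}.
We include a proof of the form we need in Appendix~\ref{sec:appendix}.

Exact equilibria cannot be expected, since the zero-sum version of Guess My Number has none.
The theorems give no bound on the size of the support.

\subsection{Which Matrices Guarantee Nash Equilibria?}

\begin{theorem}\label{thm:nash}
Every game in which at most one player's matrix contains a larger-number or my-number pattern has approximate Nash equilibria.
Moreover, the following are equivalent for a matrix $u$.
\begin{enumerate}
\item[(i)] $u$ contains neither a larger-number pattern nor a my-number pattern.
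\item[(ii)] Every game in which all players but at most one are modeled on $u$ has approximate Nash equilibria.
\item[(iii)] Every game in which all players are modeled on $u$ has approximate Nash equilibria.
\item[(iv)] Every two-player game in which the first player is modeled on $u$ has approximate Nash equilibria.
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:nash} also shows that Theorem~\ref{thm:compact} does not extend to Nash equilibria.
Take a countable counterexample to (iii) for the identity matrix, and give each action set any compact metrizable topology.
Each function $u_i(\cdot,a_{-i})$ is the indicator of at most one point, so it is upper semicontinuous.

The next theorem explains why we work with individual matrices.
Say that a two-player game has a \emph{larger-number subgame} if one pair of sequences $(a_n)$, $(b_n)$ gives a larger-number pattern for both players, each with her own actions as rows.

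\begin{theorem}\label{thm:joint}
There is a two-player game with countable action sets and finitely many payoff values that has no larger-number subgame and no $\eps$-correlated equilibrium for any $\eps<1/14$.
\end{theorem}

\subsection{Expression of the Results in Terms of Concept Classes}

A nonempty class $\C\subseteq\{0,1\}^{\X}$ defines the matrix $u(h,(x,y))=\ind[h(x)=y]$.
A \emph{classification game} over $\C$ is a game in which all players are modeled on this matrix.
Each player picks a concept and is tested on a labeled example determined by the others.
Say that $\C$ \emph{contains infinite thresholds} if there are $h_n\in\C$, $x_m\in\X$, and $y\in\{0,1\}$ such that $h_n(x_m)=y$ exactly when $n>m$.
Classes of finite Littlestone dimension do not contain infinite thresholds, but the converse is false.

\begin{corollary}\label{cor:classes}
All classification games over $\C$ have approximate correlated equilibria if and only if $\C$ does not contain infinite thresholds.
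They all have approximate Nash equilibria if and only if $\C$ is finite.
\end{corollary}

\begin{proof}
The first claim is Theorem~\ref{thm:ce}, after passing to a subsequence of columns with a constant label.

If $\C$ is finite, the games are finite.
If $\C$ is infinite, it has an accumulation point $f$ in the compact space $\{0,1\}^{\X}$.
Recursively choose $h_n\in\C\setminus\{f\}$ that agrees with $f$ on $x_0,\ldots,x_{n-1}$, and then $x_n$ with $h_n(x_n)\neq f(x_n)$.
By Ramsey's theorem we may assume that $h_n(x_m)=f(x_m)$ holds either for all $n<m$ or for no $n<m$.
In the first case, the columns $(x_m,1-f(x_m))$ give the submatrix $\ind[n=m]$.
In the second, the columns $(x_m,f(x_m))$ give $\ind[n>m]$.
Now apply Theorem~\ref{thm:nash}.
\end{proof}

\section{From Minimax to Correlated Equilibria}\label{sec:transfer}

This section proves Theorems~\ref{thm:transfer} and~\ref{thm:compact}.
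The starting point is the duality proof for finite games \citep{hs,nm}.
If there is no correlated equilibrium, then some family of deviations is profitable at every profile.
This is impossible, because nothing is gained when the players draw their actions from stationary distributions of these deviations.

Two steps break down in an infinite game.
First, a deviation need not have a stationary distribution.
An average along an orbit is a good enough substitute; this classical device was used for regret minimization by \citet{zafs}.
Second, duality needs a compact set of deviations, so we must allow deviations to ideal actions such as ``infinity''.
The shifted minimax property is exactly what lets us replace these by real actions.

For a matrix $u:A\times B\to[0,1]$, let $K(u)$ be the closure of $\{u(x,\cdot):x\in\Delta(A)\}$ in $[0,1]^B$ with the product topology.
This is a compact convex set, whose elements we think of as ideal actions.

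\begin{lemma}\label{lem:dominate}
A matrix $u$ has the shifted minimax property if and only if for every $f\in K(u)$ and $\eta>0$ there is $x\in\Delta(A)$ with $u(x,b)\geq f(b)-\eta$ for all $b\in B$.
\end{lemma}

\begin{proof}
Let $f\in K(u)$.
Every $y\in\Delta(B)$ has finite support, so $f(y)\leq\sup_a u(a,y)$.
Hence the right side of \eqref{eq:shift} is nonnegative for $g=f$.
If \eqref{eq:shift} holds, so is the left side, and this gives $x$.

Conversely, fix $g$ and let $\beta$ be the right side of \eqref{eq:shift}.
By finite minimax, for every finite $B'\subseteq B$ and $\eta>0$, the closed set
\[
\{f\in K(u): f-g\geq\beta-\eta\text{ on }B'\}
\]
is nonempty.
By compactness, some $f\in K(u)$ has $f-g\geq\beta$ on all of $B$.
Dominating $f$ to within $\eta$ shows that the left side of \eqref{eq:shift} is at least $\beta-\eta$, for every $\eta>0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:transfer}]
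Let players $1,\ldots,k-1$ have the shifted minimax property, and suppose that there is no $\eps$-correlated equilibrium.

\emph{Step 1: one family of ideal deviations is profitable everywhere.}
Let
\[
\Phi=\prod_{i=1}^k K(u_i)^{A_i}.
\]
An element $\varphi\in\Phi$ assigns an ideal action $\varphi_i(a_i)\in K(u_i)$ to each player $i$ and each $a_i\in A_i$.
The set $\Phi$ is convex, and compact by Tychonoff's theorem.
For a profile $a$, the total gain
\[
G(\varphi,a)=\sum_{i=1}^k\bigl[\varphi_i(a_i)(a_{-i})-u_i(a)\bigr]
\]
is a continuous affine function of $\varphi$.

Every finitely supported $\mu$ violates \eqref{eq:ce} for some $i$ and $\sigma$.
Letting player $i$ use $\sigma$ and the others keep their actions, we obtain $\varphi\in\Phi$ with $\E_{a\sim\mu}G(\varphi,a)>\eps$.
Let $S$ be a finite set of profiles.
By finite minimax and the convexity of $\Phi$, the closed set
\[
\{\varphi\in\Phi: G(\varphi,a)\geq\eps/2\text{ for all }a\in S\}
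\]
is nonempty.
By compactness there is a single $\varphi\in\Phi$ such that
\begin{equation}\label{eq:gain}
G(\varphi,a)\geq\eps/2\qquad\text{for every profile }a.
\end{equation}

\emph{Step 2: a product distribution on which these deviations gain little.}
Fix an integer $N>4k/\eps$.
We choose $x_i\in\Delta(A_i)$ for $i=1,\ldots,k$ in turn.
Given $x_1,\ldots,x_{i-1}$, put
\[
B_i=\prod_{j<i}\supp(x_j)\times\prod_{j>i}A_j.
\]
For each $a_i\in A_i$ there is $P_i(a_i)\in\Delta(A_i)$ such that
\begin{equation}\label{eq:kernel}
u_i\bigl(P_i(a_i),a_{-i}\bigr)\geq\varphi_i(a_i)(a_{-i})-\frac1N
\qquad\text{for all }a_{-i}\in B_i.
\end{equation}
For $i<k$ this follows from Lemma~\ref{lem:dominate}.
For $i=k$ it follows from the definition of $K(u_k)$, because $B_k$ is finite.

View $P_i$ as a Markov kernel on $A_i$.
Take any point mass $e_i$ on $A_i$ and define
\[
x_i=\frac1N\sum_{t=0}^{N-1}e_iP_i^{\,t}.
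\]
This distribution has finite support, and $x_iP_i-x_i=(e_iP_i^N-e_i)/N$.

Now draw $a$ from $x=x_1\times\cdots\times x_k$.
For each $i$, the profile $a_{-i}$ lies in $B_i$ and is independent of $a_i$.
So \eqref{eq:kernel} gives
\[
\E\bigl[\varphi_i(a_i)(a_{-i})\bigr]
\leq u_i(x_iP_i,x_{-i})+\frac1N
\leq u_i(x)+\frac2N.
\]
Summing over $i$ yields $\E\,G(\varphi,a)\leq 2k/N<\eps/2$, contradicting \eqref{eq:gain}.

\emph{The converse.}
Suppose that for some $g$ the right side of \eqref{eq:shift} exceeds the left side by $\delta>0$.
Give the column player the payoff $v(a,b)=g(b)-u(a,b)$.
Let $\mu$ be an $\eps$-coarse correlated equilibrium with marginals $x$ and $y$, and let $c=\E_\mu[u-g]$.
The conditions for the two players read
\[
\sup_a\,[u(a,y)-g(y)]\leq c+\eps
\qquad\text{and}\qquad
\inf_b\,[u(x,b)-g(b)]\geq c-\eps.
\]
Hence $\eps\geq\delta/2$.
Rescaling $v$ into $[0,1]$ changes only the constant.
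\end{proof}

To prove Theorem~\ref{thm:compact}, we treat mixed strategies as actions.
This way the deviations produced by Tychonoff's theorem never have to be measurable.

\begin{proof}[Proof of Theorem~\ref{thm:compact}]
Consider the game in which the actions of player $i$ are all probability measures $x_i$ on $A_i$, and the payoffs are
\[
U_i(x_1,\ldots,x_k)=\int u_i\,d(x_1\times\cdots\times x_k).
\]
A finite mixture of such actions has the same payoffs as a single action.

Let $i<k$ and $f\in K(U_i)$.
Then $f$ is the pointwise limit of $U_i(x^\alpha,\cdot)$ for some net $(x^\alpha)$ of probability measures on $A_i$.
Since $A_i$ is a compact metric space, we may pass to a subnet that converges weakly to a probability measure $x^*$.
Fix $x_{-i}$.
By Fatou's lemma, the function $a_i\mapsto\int u_i(a_i,\cdot)\,dx_{-i}$ is upper semicontinuous.
Fubini's theorem and the portmanteau theorem then give
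\[
f(x_{-i})=\lim_\alpha U_i(x^\alpha,x_{-i})\leq U_i(x^*,x_{-i}).
\]
So $U_i$ has the shifted minimax property by Lemma~\ref{lem:dominate}.

By Theorem~\ref{thm:transfer}, the new game has a finitely supported $\eps$-correlated equilibrium $\nu$.
Let $\mu$ be the mixture of the measures $x_1\times\cdots\times x_k$ with $(x_1,\ldots,x_k)\sim\nu$.
A measurable map $\sigma:A_i\to A_i$ gains under $\mu$ exactly what the map $x_i\mapsto x_i\circ\sigma^{-1}$ gains under $\nu$.
This is at most $\eps$.
\end{proof}

\section{A Characterization of the Matrices That Guarantee Correlated Equilibria}\label{sec:ce}

We first turn patterns into submatrices.
For a pattern $\lambda=(\llt,\leqq,\lgt)$, let $w_\lambda(n,m)$ equal $\llt$, $\leqq$, or $\lgt$ according as $n<m$, $n=m$, or $n>m$.

\begin{lemma}\label{lem:submatrix}
Let $u$ contain a pattern $\lambda$ whose three entries are not all equal.
For every $\theta>0$ there are distinct rows $(a_n)_{n\in\nats}$ and columns $(b_m)_{m\in\nats}$ with $|u(a_n,b_m)-w_\lambda(n,m)|\leq\theta$ for all $n,m$.
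\end{lemma}

\begin{proof}
Start with sequences that witness $\lambda$.
Discard finitely many terms, so that all inner limits and all diagonal entries are within $\theta/2$ of the corresponding entries of $\lambda$.
Then choose indices one at a time.
Each new index is taken so large that the entries it forms with the earlier indices are within $\theta/2$ of the corresponding inner limits.
This gives the bound.

If $a_n=a_{n'}$ with $n<n'$, then columns $n$ and $n'$ show that $|\leqq-\lgt|\leq2\theta$ and $|\leqq-\llt|\leq2\theta$.
We exclude this by making $\theta$ smaller.
\end{proof}

\begin{proposition}\label{prop:larger}
If $u$ contains a larger-number pattern, then some submatrix of $u$ violates the Minimax Theorem.
Also, some two-player game with both players modeled on $u$ does not have approximate coarse correlated equilibria.
\end{proposition}

\begin{proof}
Let $\delta=\lgt-\llt$, and apply Lemma~\ref{lem:submatrix} with $\theta=\delta/8$.
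On the resulting submatrix, with $g=0$, the left side of \eqref{eq:shift} is at most $\llt+\theta$ and the right side is at least $\lgt-\theta$.

For the game, let the first player choose $a_n$ with $n$ even and the second choose $a_m$ with $m$ odd.
Their payoffs are $u(a_n,b_m)$ and $u(a_m,b_n)$.
At every profile these sum to at most $\lgt+\llt+2\theta$.
Against any distribution, each player can secure $\lgt-\theta$ in the limit by naming larger and larger numbers.
So the two best gains sum to at least $\delta-4\theta=\delta/2$, and there is no $\eps$-coarse correlated equilibrium with $\eps<\delta/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ce}]
By Lemma~\ref{lem:minimax} in Appendix~\ref{sec:appendix}, a matrix with no larger-number pattern has the shifted minimax property.
The first claim therefore follows from Theorem~\ref{thm:transfer}.
Condition (i) passes to submatrices and to players modeled on $u$, so it implies (ii) and (iii).
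Clearly (iii) implies (iv).
By Proposition~\ref{prop:larger}, each of (ii) and (iv) implies (i).
\end{proof}

\begin{remark}
Inequality \eqref{eq:kernel} is needed only on $B_i$, and a pattern with columns in $B_i$ has a subsequence on which the first $i-1$ actions are constant.
So the proof gives a little more.
Approximate correlated equilibria exist whenever the players can be numbered so that, for every $i$ and all fixed $a_1,\ldots,a_{i-1}$, player $i$ has no larger-number pattern against players $i+1,\ldots,k$.
\end{remark}

\section{A Characterization of the Matrices That Guarantee Nash Equilibria}\label{sec:nash}

We prove the two directions of Theorem~\ref{thm:nash} separately.

\subsection{Finitely Many Best Responses Suffice}

Approximating an infinite game by a finite one goes back to \citet{wald}; see \citet{tijs} for several players.
The work lies in showing that the absence of the two patterns permits such an approximation.

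We use the dichotomy of \citet{rosenthal}.
It states that a uniformly bounded sequence of real functions on a set has a subsequence $(f_n)$ which either converges pointwise or is \emph{independent}.
The latter means that there are $r<s$ such that, for all disjoint finite sets $I,J$ of indices, some point has $f_n<r$ for all $n\in I$ and $f_n>s$ for all $n\in J$.

\begin{proposition}\label{prop:finite}
Suppose that $u:A\times B\to[0,1]$ contains neither a larger-number nor a my-number pattern.
Then for every $\eps>0$ there is a finite $F\subseteq A$ such that
\[
\max_{a\in F}u(a,y)\geq\sup_{a\in A}u(a,y)-\eps\qquad\text{for all }y\in\Delta(B).
\]
\end{proposition}

\begin{proof}
We first note that there are no $\delta>0$ and sequences $(a_n)$, $(b_n)$ with
\begin{equation}\label{eq:surprise}
u(a_n,b_n)\geq u(a_m,b_n)+\delta\qquad\text{for all }m<n.
\end{equation}
Indeed, a subsequence would give a pattern with $\leqq\geq\llt+\delta$, and such a pattern is of one of the two excluded kinds.

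Suppose that no finite $F$ works.
Then we can recursively choose $a_n\in A$ and $y_n\in\Delta(B)$ with
\begin{equation}\label{eq:mixedsurprise}
u(a_n,y_n)\geq u(a_m,y_n)+\eps\qquad\text{for all }m<n.
\end{equation}
This property passes to subsequences.
Write $z(b)=(u(a_m,b))_{m\in\nats}$, and let $Z$ be the closure of $\{z(b):b\in B\}$ in $[0,1]^{\nats}$.
Apply Rosenthal's dichotomy to the coordinate functions on $Z$, and pass to the resulting subsequence.
This replaces $Z$ by its projection.

Suppose that the coordinates are independent.
For each $n$, the open conditions $z_n>s$ and $z_m<r$ for $m<n$ hold at some point of $Z$, and hence at some point $z(b_n)$.
This gives \eqref{eq:surprise} with $\delta=s-r$, a contradiction.

So $z_\infty=\lim_m z_m$ exists for every $z\in Z$.
Let $\nu_n$ be the law of $(u(a_n,b),z(b))$ for $b\sim y_n$.
These are probability measures on the compact metric space $[0,1]\times Z$, so a subsequence converges weakly to some $\nu$.
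By \eqref{eq:mixedsurprise}, $\int(t-z_m)\,d\nu(t,z)\geq\eps$ for every $m$.
By dominated convergence, $\int(t-z_\infty)\,d\nu\geq\eps$.
Hence the support of $\nu$ contains a point $(t^*,z^*)$ with $t^*-z^*_\infty\geq\eps$.
Choose $n_0$ such that $t^*-z^*_m>\eps/2$ for all $m\geq n_0$.

Given $n_0<\cdots<n_{j-1}$, the open set
\[
\{(t,z): t-z_{n_l}>\eps/2\text{ for all }l<j\}
\]
contains $(t^*,z^*)$.
It therefore has positive $\nu$-measure, and so positive $\nu_n$-measure for infinitely many $n$.
Choose such an index $n_j>n_{j-1}$.
Then some $b_j\in B$ satisfies $u(a_{n_j},b_j)>u(a_{n_l},b_j)+\eps/2$ for all $l<j$.
This again gives \eqref{eq:surprise}, a contradiction.
\end{proof}

\subsection{Supporting Lemmas}

The counterexamples are guessing contests, in which the number to be guessed depends on the distribution of the guesses.
If almost all guesses lie on two adjacent numbers, the target is slightly above them.
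As the consensus weakens, the target moves below them, and with no consensus it is $0$.
The design is inspired by Lipschitz maps without approximate fixed points \citep{ls}.

Let $S$ be the set of nonnegative vectors $x=(x_n)_{n\in\nats}$ with $\sum_n x_n\leq1$.
For $x\in S$, define the \emph{consensus} $\kappa(x)=\max_n(x_n+x_{n+1})$, and let $n(x)$ be the least maximizer.
Put
\[
\pi(x)=n(x)+x_{n(x)+1},\qquad s(x)=-2+50\bigl(\kappa(x)-0.9\bigr),
\]
and define the \emph{target}
\[
\tau(x)=
\begin{cases}
\max\{0,\lfloor\pi(x)+s(x)\rfloor\}&\text{if }\kappa(x)\geq0.9,\\
0&\text{otherwise.}
\end{cases}
\]
Fix $\eta=10^{-3}$.
Call $x'\in S$ a \emph{neighbor} of $x$ if $\|x'-x\|_\infty\leq\eta$, and let $Q(x)$ be the set of targets of the neighbors of $x$.

\begin{lemma}\label{lem:target}
For every probability distribution $x$ on $\nats$, we have $|Q(x)|\leq3$ and $\supp(x)\not\subseteq Q(x)$.
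\end{lemma}

\begin{proof}
Let $x',x''$ be neighbors of $x$ with consensus at least $0.9$.
Write $n'=n(x')$ and $n''=n(x'')$, and assume $n'\leq n''$.
Each of the two vectors gives mass at least $0.9-4\eta$ to each of the pairs $\{n',n'+1\}$ and $\{n'',n''+1\}$.
So these pairs intersect.

If $n''=n'$, then $|\pi(x')-\pi(x'')|\leq2\eta$.
If $n''=n'+1$, then $x'_{n'}$ and $x''_{n'+2}$ are at most $0.1+4\eta$, and hence $x'_{n'+1}\geq0.8-4\eta$.
In this case
\[
0\leq\pi(x'')-\pi(x')=1+x''_{n'+2}-x'_{n'+1}\leq0.3+8\eta.
\]
In both cases $|s(x')-s(x'')|\leq200\eta$.
Since $0.3+208\eta<1$, we get $|\tau(x')-\tau(x'')|\leq1$.
Thus the targets of the neighbors with consensus at least $0.9$ lie in one pair of adjacent numbers.
All other neighbors have target $0$, so $|Q(x)|\leq3$.

Now suppose that $\supp(x)\subseteq Q(x)$.
There are two cases.

If $\kappa(x)\geq0.9+2\eta$, then every neighbor has consensus at least $0.9$.
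So $Q(x)$ lies in a pair of adjacent numbers, and $\kappa(x)=1$.
Then $s(x)=3$ and $\tau(x)\geq n(x)+3$, so every element of $Q(x)$ is at least $n(x)+2$.
But $x$ is supported on $\{n(x),n(x)+1\}$, a contradiction.

If $\kappa(x)<0.9+2\eta$, let $M=\max\supp(x)$.
Consider a neighbor $x'$ with consensus at least $0.9$.
It has $\kappa(x')<0.9+4\eta$, so $s(x')<-1.8$.
Since $\pi(x')\leq n(x')+1$, we get $\tau(x')\leq\max\{0,n(x')-1\}$.
Also $n(x')\leq M$, because $x$ gives positive mass to $\{n(x'),n(x')+1\}$.
So every element of $Q(x)$ is at most $\max\{0,M-1\}$.
As $M\in Q(x)$, this forces $M=0$.
Then $\kappa(x)=1$, a contradiction.
\end{proof}

The next lemma says that, under a my-number pattern, a player who faces only a few possible targets should guess one of them.

\begin{lemma}\label{lem:guess}
Let $\lambda$ be a my-number pattern and $q\geq1$.
There is $\gamma=\gamma(\lambda,q)>0$ such that, for every $Q\subseteq\nats$ with $|Q|\leq q$, every $y\in\Delta(Q)$, and every $n\notin Q$,
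\[
\max_{m\in Q}w_\lambda(m,y)\geq w_\lambda(n,y)+\gamma.
\]
\end{lemma}

\begin{proof}
If $\supp(y)$ has an element above $n$, let $m$ be the least one.
Then $w_\lambda(m,y)-w_\lambda(n,y)=(\leqq-\llt)y_m>0$.
Otherwise $w_\lambda(n,y)=\lgt$, and every $m\in\supp(y)$ has $w_\lambda(m,y)\geq\lgt+(\leqq-\lgt)y_m>\lgt$.

So $\max_{m\in Q}w_\lambda(m,y)-w_\lambda(n,y)$ is a positive continuous function of $y$ on a compact simplex.
This function depends only on $|Q|$ and on the position of $n$ relative to $Q$.
There are finitely many such functions, and we let $\gamma$ be the least of their minima.
\end{proof}

We also use a standard reduction.
A profile of mixed strategies is \emph{$\delta$-supported} if every action played with positive probability is within $\delta$ of being a best response.

\begin{lemma}\label{lem:supported}
A game that has approximate Nash equilibria has a $\delta$-supported profile for every $\delta>0$.
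\end{lemma}

\begin{proof}
Take an $\eps$-Nash equilibrium with $\eps<1$.
By Markov's inequality, each player puts mass at most $\sqrt\eps$ on actions that are more than $\sqrt\eps$ from optimal.
Remove these actions and renormalize.
The payoff of each action changes by at most $(k-1)\sqrt\eps$, so the new profile is $2k\sqrt\eps$-supported.
\end{proof}

\subsection{Guessing Contests without Nash Equilibria}

\begin{proposition}\label{prop:many}
If $u$ contains a my-number pattern, then some game with all players modeled on $u$ does not have approximate Nash equilibria.
\end{proposition}

\begin{proof}
Let $\lambda$ be the pattern, let $\gamma=\gamma(\lambda,3)$, and apply Lemma~\ref{lem:submatrix} with $\theta=\gamma/8$.
Take $k\geq1/(\theta\eta^2)$ players.
Player $i$ chooses a row $a_{n_i}$, which we identify with the number $n_i$.
Let $\hat x^{i}\in S$ be given by $\hat x^{i}_n=|\{j\neq i:n_j=n\}|/k$.
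The payoff of player $i$ is
\[
u\bigl(a_{n_i},\,b_{\tau(\hat x^{i})}\bigr).
\]

Suppose that $(x^1,\ldots,x^k)$ is a $(\gamma/4)$-supported profile, and let $x=\frac1k\sum_j x^j$.
The players' choices are independent, so splitting into variance and squared bias gives
\[
\E\|\hat x^{i}-x\|_2^2\leq\frac{k-1}{k^2}+\frac1{k^2}=\frac1k.
\]
Hence $\hat x^i$ is a neighbor of $x$ with probability at least $1-1/(k\eta^2)\geq1-\theta$.

The law of $\tau(\hat x^i)$ is therefore within total variation distance $\theta$ of some $y\in\Delta(Q(x))$.
So the expected payoff of each number $n$ is within $2\theta$ of $w_\lambda(n,y)$.
By Lemma~\ref{lem:guess}, every $n\notin Q(x)$ is at least $\gamma-4\theta=\gamma/2$ from optimal, and is not played.
This holds for all players, so $\supp(x)\subseteq Q(x)$, contradicting Lemma~\ref{lem:target}.
The claim now follows from Lemma~\ref{lem:supported}.
\end{proof}

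With an arbitrary opponent, two players are enough.
The crowd is replaced by a forecaster who is paid by the quadratic score, and the first player copies the forecast, as in the imitation games of \citet{mt}.

\begin{proposition}\label{prop:two}
If $u$ contains a my-number pattern, then some two-player game with the first player modeled on $u$ does not have approximate Nash equilibria.
\end{proposition}

\begin{proof}
Let $M=2/\eta^2$, and let $z^0,z^1,\ldots$ list without repetition the vectors in $S$ whose entries are multiples of $1/M$.
Let $\lambda$ be the pattern, put $q=(M+1)^{3M}$ and $\gamma=\gamma(\lambda,q)$, and apply Lemma~\ref{lem:submatrix} with $\theta=\gamma/8$.
The first player chooses a row $a_n$, which we identify with $n$, and the second chooses $m\in\nats$.
Their payoffs are
\[
u(a_n,b_m)\qquad\text{and}\qquad
\tfrac12\Bigl(1+2z^m_{\tau(z^n)}-\|z^m\|_2^2\Bigr)\in[0,1].
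\]

Suppose that there is a $\delta$-supported profile with $\delta=\min\{\gamma/4,\,1/(8M^2)\}$.
Let $p$ be the law of $\tau(z^n)$ under the first player's strategy.
The second player's expected payoff from $m$ is
\[
\tfrac12\bigl(1+\|p\|_2^2-\|z^m-p\|_2^2\bigr).
\]
Let $m$ be in the second player's support.
We make two observations.

First, rounding the entries of $p$ down to multiples of $1/M$ gives a listed vector at squared distance at most $\sum_j p_j/M=1/M$ from $p$.
So $\|z^m-p\|_2^2\leq1/M+2\delta\leq\eta^2$, and $z^m$ is a neighbor of $p$.

Second, $z^m_j>0$ implies $p_j\geq1/(3M)$.
Otherwise, setting this entry to zero would gain
\[
\tfrac12\bigl((z^m_j)^2-2z^m_jp_j\bigr)\geq\frac1{6M^2}>\delta.
\]
There are at most $3M$ indices $j$ with $p_j\geq1/(3M)$, so the second player's support has at most $q$ elements.

By Lemma~\ref{lem:guess}, every $n$ outside this support is at least $\gamma-2\theta>\delta$ from optimal for the first player.
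So her support is contained in that of the second player.
By the first observation, $\tau(z^n)\in Q(p)$ for every $n$ that she plays.
Thus $\supp(p)\subseteq Q(p)$, contradicting Lemma~\ref{lem:target}.
The claim follows from Lemma~\ref{lem:supported}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nash}]
Suppose that the matrices of players $1,\ldots,k-1$ contain neither pattern, and fix $\eps>0$.
For $i<k$, let $F_i\subseteq A_i$ be the set given by Proposition~\ref{prop:finite}.
Since $\prod_{i<k}F_i$ is finite, there is a finite $F_k\subseteq A_k$ whose payoff vectors on this set are $\eps$-dense, in the supremum norm, among those of $A_k$.
A Nash equilibrium of the finite game on $\prod_iF_i$ is then an $\eps$-Nash equilibrium of the whole game.
This proves the first claim, and shows that (i) implies (ii).

Clearly (ii) implies (iii) and (iv).
If $u$ contains a larger-number pattern, both (iii) and (iv) fail by Proposition~\ref{prop:larger}.
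If $u$ contains a my-number pattern, they fail by Propositions~\ref{prop:many} and~\ref{prop:two}.
\end{proof}

\section{A Game with No Larger-Number Subgame and No Correlated Equilibrium}\label{sec:joint}

We now prove Theorem~\ref{thm:joint}.
Alice chooses $r\in\mathbb{Z}_3$ and a set of three even numbers.
Bob chooses $s\in\mathbb{Z}_3$ and a set of three odd numbers.
List the six numbers in increasing order, and write $\tA$ for each of Alice's and $\tB$ for each of Bob's.
For a string $X$, let $[X]$ be $1$ if the resulting word ends in $X$, and $0$ otherwise.
The payoffs depend on the word and on the \emph{phase} $r+s\in\mathbb{Z}_3$:

\begin{center}
\begin{tabular}{ccc}
\toprule
Phase & Alice's payoff & Bob's payoff\\
\midrule
$0$ & $3[\tA\tB\tA]$ & $3[\tA\tB\tB]$\\
$1$ & $6[\tA]-2$ & $0$\\
$2$ & $0$ & $6[\tA\tB]-1$\\
\bottomrule
\end{tabular}
\end{center}

The payoffs lie in $[-2,5]$.
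We work with these integers and rescale to $[0,1]$ at the end.

\begin{proof}[Proof of Theorem~\ref{thm:joint}]
\emph{There is no larger-number subgame.}
Suppose that sequences $(a_n)$, $(b_n)$ form one.
Pass to a subsequence on which $r$ and $s$ are constant, and on which each player's smallest, middle, and largest number is either constant or tends to infinity.
Say that $p$ of Alice's numbers and $q$ of Bob's tend to infinity, and let $W$ be the word formed by the constant numbers.

The limiting word is $W\tB^q\tA^p$ when Alice's index is the larger one, and $W\tA^p\tB^q$ when Bob's is.
Alice must strictly prefer the first word, and Bob must strictly prefer the second.
In particular $p,q\geq1$.
In phases $1$ and $2$ one of the payoffs is constant, so the phase is $0$.
Then $W\tB^q\tA^p$ ends in $\tA\tB\tA$, which forces $p=q=1$.
But then $W\tA^p\tB^q$ ends in $\tA\tB$, and Bob's payoff from it is $0$.
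This is a contradiction.

\emph{There is no approximate correlated equilibrium.}
Consider the following deviation for either player: add $1$ to your element of $\mathbb{Z}_3$, and replace your smallest number by a huge number of the correct parity.
The discarded number is not among the two largest of the six.
So if the new number exceeds all six, the new word ends in the last two letters of the old word, followed by the deviator's letter.
The phase increases by $1$.

The following table shows what each player gets by deviating alone.
All brackets refer to the old word.

\begin{center}
\begin{tabular}{cccc}
\toprule
Old phase & Alice deviates & Bob deviates & Sum of the old payoffs\\
\midrule
$0$ & $4$ & $0$ & at most $3$\\
$1$ & $0$ & $6[\tA]-1$ & $6[\tA]-2$\\
$2$ & $3[\tA\tB]$ & $3[\tA\tB]$ & $6[\tA\tB]-1$\\
\bottomrule
\end{tabular}
\end{center}

In every row the two gains sum to at least $1$.
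Under any distribution on profiles, the probability that the new number exceeds all six tends to $1$ as it grows.
So the supremum gain of one of the players is at least $1/2$.
After rescaling, this is $1/14$.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem[Assos et~al.(2023)]{assos}
A.~Assos, I.~Attias, Y.~Dagan, C.~Daskalakis, and M.~Fishelson.
Online learning and solving infinite games with an ERM oracle.
In \emph{COLT}, 2023. arXiv:2307.01689.

\bibitem[Aumann(1974)]{aumann}
R.~J. Aumann.
Subjectivity and correlation in randomized strategies.
\emph{Journal of Mathematical Economics}, 1, 1974.

\bibitem[Dagan et~al.(2024)]{ddfg}
Y.~Dagan, C.~Daskalakis, M.~Fishelson, and N.~Golowich.
From external to swap regret 2.0: An efficient reduction for large action spaces.
In \emph{STOC}, 2024.

\bibitem[Daskalakis and Golowich(2022)]{dg}
C.~Daskalakis and N.~Golowich.
Fast rates for nonparametric online learning: From realizability to learning in games.
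In \emph{STOC}, 2022.

\bibitem[Fan(1953)]{fan}
K.~Fan.
Minimax theorems.
\emph{Proceedings of the National Academy of Sciences}, 39, 1953.

\bibitem[Glicksberg(1950)]{glicksberg50}
I.~L. Glicksberg.
Minimax theorem for upper and lower semicontinuous payoffs.
RAND research memorandum, 1950.

\bibitem[Glicksberg(1952)]{glicksberg52}
I.~L. Glicksberg.
A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points.
\emph{Proceedings of the AMS}, 3, 1952.

\bibitem[Grothendieck(1952)]{grothendieck}
A.~Grothendieck.
Crit\`eres de compacit\'e dans les espaces fonctionnels g\'en\'eraux.
\emph{American Journal of Mathematics}, 74, 1952.

\bibitem[Hanneke et~al.(2021)Hanneke, Livni, and Moran]{hlm}
S.~Hanneke, R.~Livni, and S.~Moran.
Online learning with simple predictors and a combinatorial characterization of minimax in 0/1 games.
In \emph{COLT}, 2021. arXiv:2102.01646.

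\bibitem[Hart and Schmeidler(1989)]{hs}
S.~Hart and D.~Schmeidler.
Existence of correlated equilibria.
\emph{Mathematics of Operations Research}, 14, 1989.

\bibitem[Holzman(2023)]{holzman}
R.~Holzman.
The minimax property in infinite two-person win-lose games.
arXiv preprint, 2023.

\bibitem[Khan et~al.(2026)]{kps}
M.~A. Khan, A.~P. Pedersen, and M.~B. Stinchcombe.
All games have equilibria.
arXiv:2607.15452, 2026.

\bibitem[Kindler(1976)]{kindler}
J.~Kindler.
\"Uber ein Minimaxtheorem von Young.
\emph{Mathematische Operationsforschung und Statistik}, 7, 1976.

\bibitem[Lin and Sternfeld(1985)]{ls}
P.~K. Lin and Y.~Sternfeld.
Convex sets with the Lipschitz fixed point property are compact.
\emph{Proceedings of the AMS}, 93, 1985.

\bibitem[McLennan and Tourky(2010)]{mt}
A.~McLennan and R.~Tourky.
Imitation games and computation.
\emph{Games and Economic Behavior}, 70, 2010.

\bibitem[Nash(1951)]{nash}
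J.~Nash.
Non-cooperative games.
\emph{Annals of Mathematics}, 54, 1951.

\bibitem[Nau and McCardle(1990)]{nm}
R.~F. Nau and K.~F. McCardle.
Coherent behavior in noncooperative games.
\emph{Journal of Economic Theory}, 50, 1990.

\bibitem[Peng and Rubinstein(2024)]{pr}
B.~Peng and A.~Rubinstein.
Fast swap regret minimization and applications to approximate correlated equilibria.
In \emph{STOC}, 2024.

\bibitem[Reny(1999)]{reny}
P.~J. Reny.
On the existence of pure and mixed strategy Nash equilibria in discontinuous games.
\emph{Econometrica}, 67, 1999.

\bibitem[Rosenthal(1974)]{rosenthal}
H.~P. Rosenthal.
A characterization of Banach spaces containing $\ell^1$.
\emph{Proceedings of the National Academy of Sciences}, 71, 1974.

\bibitem[Simon and Tomkowicz(2018)]{st}
R.~S. Simon and G.~Tomkowicz.
A Bayesian game without $\epsilon$-equilibria.
\emph{Israel Journal of Mathematics}, 227, 2018.

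\bibitem[Simons(1972)]{simons}
S.~Simons.
Maximinimax, minimax, and antiminimax theorems and a result of R.~C. James.
\emph{Pacific Journal of Mathematics}, 40, 1972.

\bibitem[Sion and Wolfe(1957)]{sw}
M.~Sion and P.~Wolfe.
On a game without a value.
In \emph{Contributions to the Theory of Games III}, 1957.

\bibitem[Tijs(1981)]{tijs}
S.~H. Tijs.
Nash equilibria for noncooperative $n$-person games in normal form.
\emph{SIAM Review}, 23, 1981.

\bibitem[Wald(1945)]{wald}
A.~Wald.
Generalization of a theorem by v.~Neumann concerning zero sum two person games.
\emph{Annals of Mathematics}, 46, 1945.

\bibitem[Young(1971)]{young}
N.~J. Young.
On Pt\'ak's double-limit theorems.
\emph{Proceedings of the Edinburgh Mathematical Society}, 17, 1971.

\bibitem[Zhang et~al.(2024)]{zafs}
B.~H. Zhang, I.~Anagnostides, G.~Farina, and T.~Sandholm.
Efficient $\Phi$-regret minimization with low-degree swap deviations in extensive-form games.
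In \emph{NeurIPS}, 2024.

\end{thebibliography}

\appendix

\section{The Minimax Theorem for Real-Valued Matrices}\label{sec:appendix}

The following lemma is the real-valued form of the theorem of \citet{hlm} and \citet{holzman}.
We claim no novelty for it.
The proof is the double limit argument of \citet{grothendieck}, applied in one direction.

\begin{lemma}\label{lem:minimax}
A matrix with no larger-number pattern has the shifted minimax property.
\end{lemma}

\begin{proof}
In this proof we allow any bounded real matrices.
We first show that mixing columns creates no larger-number pattern.

Suppose that $w:A'\times B'\to\mathbb{R}$ has a pattern with rows $a_n\in A'$, mixed columns $y_m\in\Delta(B')$, and $\delta=\lgt-\llt>0$.
The set $B_0=\bigcup_m\supp(y_m)$ is countable.
After passing to a subsequence of the rows, $f(b)=\lim_n w(a_n,b)$ exists for all $b\in B_0$.
Map $B_0$ into a compact metrizable cube by
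\[
\iota(b)=\bigl(f(b),(w(a_n,b))_{n\in\nats}\bigr).
\]
A subsequence of the images of the $y_m$ converges weakly to a probability measure $\nu$ on the closure of $\iota(B_0)$.
For each $n$,
\[
\int(t-z_n)\,d\nu(t,z)=\lgt-\lim_m w(a_n,y_m),
\]
and this tends to $\delta$ as $n\to\infty$.
By Fatou's lemma, some point $(t,z)$ in the closure of $\iota(B_0)$ has $t-\liminf_n z_n\geq\delta$.
Choose $b_m\in B_0$ with $\iota(b_m)\to(t,z)$, and pass to a subsequence of the rows along which $z_n$ tends to its lower limit.
Then
\[
\lim_m\lim_n w(a_n,b_m)=t\geq\delta+\lim_n\lim_m w(a_n,b_m).
\]
So $w$ has a larger-number pattern with pure columns.

The matrix $(b,a)\mapsto-w(a,b)$ has a larger-number pattern exactly when $w$ has one.
Applying the same argument to it shows that mixing rows creates no such pattern either.

Now let $u$ have no larger-number pattern, let $g$ be bounded, and put $w=u-g$.
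Then $w$ has no larger-number pattern, as one sees by passing to a subsequence on which $g(b_m)$ converges.
By the above, neither does its extension to $\Delta(A)\times\Delta(B)$.

Suppose that \eqref{eq:shift} fails, and choose $\alpha<\beta$ strictly between its two sides.
Using finite minimax, alternately choose $x_n\in\Delta(A)$ with $w(x_n,y_m)\geq\beta$ for all $m<n$, and $y_n\in\Delta(B)$ with $w(x_m,y_n)\leq\alpha$ for all $m\leq n$.
A subsequence gives a pattern with $\lgt\geq\beta>\alpha\geq\llt$, a contradiction.
\end{proof}

\end{document}
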